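# Optimum Universal Self Random Number Generation Rate and the Price of an Unknown Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a self-random number generator has to know its source. For a known source, Nomura showed that the optimum self-random number generation (SRNG) rate under an $f$-divergence is a fixed-length source coding rate. For an unknown source, the two problems separate.

For $f(0)<\infty$, we first determine the worst-case optimum rate of one generator serving $k$ general sources with a given information spectrum. It is obtained by replacing $f$ with an explicit function $f_k$. For all stationary sources on a finite alphabet, $f$ is replaced with its chord. Thus universality is always free only when $f$ is affine on $[0,1]$, as it is for the variational distance.

Next, we consider compact classes of positive, non-uniform memoryless sources on a finite alphabet, with $f(0)<\infty$ or the reverse KL divergence. Their second-order universal problem reduces to a one-dimensional Gaussian problem. For any one prescribed tolerance, universality is free to the second order. For strictly convex $f$, however, no generator is optimum at all tolerances. Its minimax regret, taken over a bounded second-order window in the reverse KL case, converges to a positive constant that depends on neither the alphabet nor the rate.

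## I. Introduction

In the self-random number generation (SRNG) problem, a deterministic mapping with a small range is applied to a source sequence $X^n$, and the output is required to have nearly the distribution of $X^n$. Han [2, Sect. 2.6] solved the problem for the variational distance. Kumagai and Hayashi [3] studied the second-order asymptotics of related conversions. Nomura [1] determined the optimum rate for a class of $f$-divergences, and found that it equals both the optimum resolvability rate [4] and an optimum fixed-length source coding rate.

In these works the source is known. If it is not, the two companions of SRNG behave in opposite ways. Source coding can be done universally. Resolvability cannot, because a uniform coin carries no information about the target. In SRNG the coin is itself a sample of the target, so the following question is meaningful: *can one generator imitate whichever source it is given, and at what price?*

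For the variational distance a universal source code suffices, and Hayashi [5] constructed one that is optimum to the second order for memoryless sources. For other $f$-divergences, the construction in [1] spreads the improbable sequences over the probable ones in proportion to the source probabilities. This step has no counterpart in source coding, and it is the step whose cost we determine. Throughout, $f$ belongs to the class of [1], and either $f(0)<\infty$ or $f(t)=-\log t$. The results are as follows.

1. **General and stationary sources, $f(0)<\infty$.** For $k$ general sources with a given information spectrum, the worst-case optimum rate is the formula of [1] with $f$ replaced by the function $f_k$ in (3). For all stationary sources on a finite alphabet, $f(p)$ is replaced by $(1-p)f(0)$. Under the Hellinger distance, two sources that each need an arbitrarily small rate can together need $\log|\mathcal X|$.
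2. **Memoryless sources, one tolerance.** On a compact class of positive, non-uniform distributions on a finite alphabet, one generator attains the known-source second-order rate of every member.
3. **Memoryless sources, all tolerances.** On the same classes, the second-order performances of universal generators are characterized by Markov kernels acting on one Gaussian variable. For strictly convex $f$, no kernel is optimum throughout an interval of second-order rates.

Other universal simulation problems have been studied. Hayashi and Tan [6] reproduce an unknown memoryless distribution from $O(\log n)$ stored bits, but their decoder is randomized. Merhav and Weinberger [7] use a random key to reduce the dependence between input and output. Yu [8] generates a prescribed target from an unknown seed. The two extremes $f(p)$ and $(1-p)f(0)$ also bound the leakage in privacy amplification with a known source [9]. On the statistical side, Bayarri and DeGroot [10] compared experiments with their truncated versions, and our reduction uses Le Cam's method of limit experiments [11]. To our knowledge, universal SRNG under $f$-divergences has not been treated before.

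Section II formulates the problem, and Section III gives two fundamental lemmas. Section IV derives the first-order formulas. Section V reduces the memoryless case to a Gaussian problem, which Section VI analyzes. Section VII concludes. The longest proof is given in the Appendix.

## II. Preliminaries

A general source $\mathbf X=\{X^n\}_{n=1}^\infty$ is a sequence of random variables $X^n\in\mathcal X^n$, where $\mathcal X$ is countable. Its *information spectrum* is the sequence of laws of $\frac1n\log\frac1{P_{X^n}(X^n)}$. Logarithms are natural. For $0\le\varepsilon<1$, set

$$\overline H(\varepsilon|\mathbf X):=\inf\Big\{R\ \Big|\ \limsup_{n\to\infty}\Pr\Big\{\frac1n\log\frac1{P_{X^n}(X^n)}>R\Big\}\le\varepsilon\Big\}.$$

Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(0):=\lim_{t\downarrow0}f(t)$. We always assume the following.

- **A1)** $f$ is nonincreasing, and $f(t)/t\to0$ as $t\to\infty$.
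- **A2)** Either $0<f(0)<\infty$, or $f(t)=-\log t$.

These assumptions imply conditions C1)–C3) of [1]. They cover all four measures computed there: the variational distance $(1-t)^+$, the $E_\gamma$-divergence $(\gamma-t)^++1-\gamma$, the Hellinger distance $1-\sqrt t$, and the reverse KL divergence $-\log t$.

Put $\Psi(a,s):=sf(a/s)$, with $\Psi(a,0)=0$ and $\Psi(0,s)=sf(0)$, where $0\cdot\infty=0$. For finite measures $P,Q$ with densities $p,q$, define $D_f(P\|Q):=\int\Psi(p,q)$. We use three standard facts (see, e.g., [12]).

- **F1)** $\Psi$ is convex and positively homogeneous. Hence $D_f$ is jointly convex and subadditive, and satisfies the data processing inequality. For probability measures, $0\le D_f\le f(0)$. Subadditivity also gives
$$\Psi(a,s+s')\le\Psi(a,s)+s'f(0).\tag{1}$$
- **F2)** On a Polish space, $D_f$ is jointly lower semicontinuous under weak convergence of probability measures.
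- **F3)** If $f(0)<\infty$, changing each of two probability measures by at most $\eta$ in $L^1$ changes $D_f$ by at most $\omega(\eta)$, where $\omega(\eta)\to0$ as $\eta\to0$. Indeed, $\Psi$ is then continuous and homogeneous, so for every $\epsilon>0$ it is within $\epsilon(a+s)$ of a homogeneous Lipschitz function.

A *generator* is a mapping $\phi_n:\mathcal X^n\to\mathcal X^n$, that is, the composition of an encoder and a decoder. Its *size* $|\phi_n|$ is the cardinality of its range. We write $\phi_nP$ for the output distribution when the input has distribution $P$. The *rate* of $\{\phi_n\}$ is $\limsup_n\frac1n\log|\phi_n|$.

**Definition 2.1 (Optimum universal SRNG rate).** A sequence $\{\phi_n\}$ *$\Delta$-serves* $\mathbf X$ if

$$\limsup_{n\to\infty}D_f(P_{X^n}\|\phi_nP_{X^n})\le\Delta.$$

For a family $\mathcal F$ of sources on a common alphabet, $S_f(\Delta|\mathcal F)$ is the infimum of the rates of sequences that $\Delta$-serve every member of $\mathcal F$.

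For a continuous nonincreasing $F$, write $F^{-1}(\Delta):=\min\{p\mid F(p)\le\Delta\}$. The case of a single source is known.

**Theorem 2.1 (Nomura [1]).** For $0\le\Delta<f(0)$,

$$S_f(\Delta|\mathbf X)=\overline H(1-f^{-1}(\Delta)|\mathbf X).\tag{2}$$

## III. Fundamental Lemmas

For an integer $k\ge1$ and $0\le p\le1$, define

$$f_k(p):=sf\Big(\frac ps\Big)+(1-s)f(0),\qquad s=p+\frac{1-p}k.\tag{3}$$

This is the divergence incurred when probability $1-p$ must be relocated and only a fraction $1/k$ of it is placed correctly.

We have $f_1=f$ and $f_k\ge f$. For $0<p<1$, we have $f_k(p)\to(1-p)f(0)$ as $k\to\infty$. If $f(0)<\infty$, then $f_k$ is continuous, convex and nonnegative, with $f_k(0)=f(0)$ and $f_k(1)=0$. In particular, it is nonincreasing.

**Lemma 3.1.** Assume $f(0)<\infty$. Let $P_1,\dots,P_k$ be distributions on $\mathcal X^n$, let $M,N\ge1$, and set $S_i:=\{\mathbf x\mid P_i(\mathbf x)\ge1/M\}$. If $p_i:=P_i(S_i)>0$ for every $i$, there is a generator of size at most $kMN$ such that

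$$D_f(P_i\|\phi_nP_i)\le f_k(p_i)+\omega(k^{3/2}N^{-1/2}),\qquad i=1,\dots,k.$$

*Proof.* Set

$$C:=\bigcup_i\Big\{\mathbf x\ \Big|\ P_i(\mathbf x)\ge\frac1{MN}\Big\},\qquad \overline P_i:=P_i(\cdot|S_i),\qquad \mu:=\frac1k\sum_i\overline P_i.$$

Then $|C|\le kMN$, and $\mu$ is supported on at most $kM$ points of $C$. Let $\phi_n$ be the identity on $C$, and draw its other values independently from $\mu$.

With $q_i:=P_i(C^c)$, the mean of $\phi_nP_i$ is $Q_i:=P_i1_C+q_i\mu$. We use the second-moment estimate familiar from random binning. The variance of $(\phi_nP_i)(\mathbf y)$ is at most

$$\mu(\mathbf y)\sum_{\mathbf x\notin C}P_i(\mathbf x)^2\le\frac{\mu(\mathbf y)}{MN}.$$

The Cauchy–Schwarz inequality gives $\mathbb E\|\phi_nP_i-Q_i\|_1\le\sqrt{k/N}$. Hence one realization satisfies $\|\phi_nP_i-Q_i\|_1\le k^{3/2}N^{-1/2}$ for all $i$.

The pair $(P_i,Q_i)$ is the sum of the four pairs

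$$(P_i1_{C\setminus S_i},\,P_i1_{C\setminus S_i}),\quad (P_i1_{C^c},\,0),\quad \Big(p_i\overline P_i,\,\big(p_i+\tfrac{q_i}k\big)\overline P_i\Big),\quad \Big(0,\,\tfrac{q_i}k\sum_{j\ne i}\overline P_j\Big).$$

By subadditivity,

$$D_f(P_i\|Q_i)\le\Psi(p_i,\,p_i+q_i/k)+q_i(1-1/k)f(0).$$

The right-hand side is convex in $q_i\in[0,1-p_i]$. Its values at the endpoints are $0$ and $f_k(p_i)$, so it is at most $f_k(p_i)$. The lemma follows from F3). $\square$

**Lemma 3.2.** For $i=1,\dots,k$, let $P_{i,n}=p_nT_{i,n}+(1-p_n)O_n$ be mixtures of distributions on $\mathcal X^n$, with $p_n\to p$. Let $\phi_n$ have range $C_n$. Suppose that there are disjoint sets $A_{1,n},\dots,A_{k,n}$ such that, for every $i$,

$$T_{i,n}(A_{i,n})\to1,\qquad (1-p_n)O_n(A_{i,n}\cup C_n)\to0.$$

Then $\limsup_nD_f(P_{i,n}\|\phi_nP_{i,n})\ge f_k(p)$ for some $i$.

*Proof.* By disjointness, some fixed $i$ satisfies $(\phi_nO_n)(A_{i,n})\le1/k$ for infinitely many $n$. Along a further subsequence,

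$$(\phi_nP_{i,n})(A_{i,n})\to s'\le p+\frac{1-p}k.$$

Partition $\mathcal X^n$ into $A_{i,n}$, $C_n\setminus A_{i,n}$ and the remainder. The input probabilities of these cells tend to $(p,0,1-p)$, and the output probabilities tend to $(s',1-s',0)$. By data processing and F2), the lower limit of the divergence along this subsequence is at least $\Psi(p,s')+(1-s')f(0)$. By (1), this expression is nonincreasing in $s'$. It is therefore at least $f_k(p)$. $\square$

## IV. Optimum Universal SRNG Rate

### A. General formula

**Theorem 4.1.** Assume $0\le\Delta<f(0)<\infty$. Any $k$ general sources on a common alphabet satisfy

$$S_f(\Delta|\mathbf X_1,\dots,\mathbf X_k)\le\max_i\overline H(1-f_k^{-1}(\Delta)|\mathbf X_i).\tag{4}$$

Moreover, for every general source $\mathbf X$,

$$\sup S_f(\Delta|\mathbf X_1,\dots,\mathbf X_k)=\overline H(1-f_k^{-1}(\Delta)|\mathbf X),\tag{5}$$

where the supremum is over all $k$ sources on a common countable alphabet that each have the information spectrum of $\mathbf X$.

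*Proof.* Put $p^*:=f_k^{-1}(\Delta)>0$.

(Direct Part:) Let $R$ exceed the right-hand side of (4), and let $\gamma>0$. Apply Lemma 3.1 with $M=e^{nR}$ and $N=e^{n\gamma}$. Each $p_i$ has lower limit at least $p^*$. Hence each divergence has upper limit at most $f_k(p^*)\le\Delta$. The rate is at most $R+\gamma$. This proves (4), and the inequality $\le$ in (5).

(Converse Part:) Let $R'<\overline H(1-p^*|\mathbf X)$. Set $S_n:=\{\mathbf x\mid P_{X^n}(\mathbf x)\ge e^{-nR'}\}$ and $p_n:=P_{X^n}(S_n)$. Along a subsequence, $p_n\to p<p^*$, and therefore $f_k(p)>\Delta$.

Define $\mathbf X_i$ on $\mathcal X\times\{0,\dots,k\}$ by attaching a label to every letter of $X^n$. The label is $i$ if $X^n\in S_n$, and $0$ otherwise. This does not change the information spectrum.

These sources have the form in Lemma 3.2. The set $A_{i,n}$ is $(\mathcal X\times\{i\})^n$, and $(1-p_n)O_n$ is the part with label $0$. Every atom of that part is smaller than $e^{-nR'}$. Thus $(1-p_n)O_n(C_n)\to0$ for any generators of rate below $R'$. By Lemma 3.2, such generators fail to $\Delta$-serve some $\mathbf X_i$. Hence the supremum in (5) is at least $R'$. $\square$

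For the class of all stationary sources, $f_k$ is replaced by its limit.

**Theorem 4.2.** Let $\mathcal X$ be finite, $0<R<\log|\mathcal X|$ and $0\le\Delta<f(0)$.

(a) If $f(0)<\infty$, one sequence of generators of rate at most $R$ $\Delta$-serves every stationary source satisfying

$$\overline H\big(\Delta/f(0)\,\big|\,\mathbf X\big)<R.$$

(b) Let $O$ be a distribution on $\mathcal X$ with $H(O)>R$. Let $0<p<1$ and $f_k(p)>\Delta$. Any sequence of rate at most $R$ $\Delta$-serves the mixed source $pT^n+(1-p)O^n$ for at most $k-1$ distributions $T\ne O$.

(c) Statement (a) is false if $\Delta/f(0)$ is replaced by any larger $\varepsilon<1$.

*Proof.* (Direct Part:) Let $H^*$ be the entropy rate of the random ergodic component of $\mathbf X$. Almost surely, $-\frac1n\log P_{X^n}(X^n)\to H^*$ [13]. Also almost surely, the Lempel–Ziv codeword length per letter has upper limit at most $H^*$, by [14, Sect. 13.5] applied to each component.

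Let $C_n$ consist of the sequences whose codeword length is at most $nR$ nats. Let $\phi_n$ fix $C_n$ and send everything else to one sequence. Its rate is at most $R$, and subadditivity bounds its divergence by $f(0)P_{X^n}(C_n^c)$. Choose $R'$ with $\overline H(\Delta/f(0)|\mathbf X)<R'<R$. Then

$$\limsup_nP_{X^n}(C_n^c)\le\Pr\{H^*>R'\}\le\liminf_n\Pr\Big\{\frac1n\log\frac1{P_{X^n}(X^n)}>R'\Big\}\le\frac\Delta{f(0)}.$$

This proves (a).

(Converse Part:) Take distinct $T_1,\dots,T_k$, all different from $O$. Let $A_{i,n}$ consist of the sequences whose type is within $n^{-1/3}$ of $T_i$. These sets are eventually disjoint, $T_i^n(A_{i,n})\to1$, and $O^n(A_{i,n})\to0$. Since $H(O)>R$, the range of $\phi_n$ has vanishing $O^n$-probability. Lemma 3.2 gives (b).

For (c), put $p=1-\varepsilon$. Then $f_k(p)>\Delta$ for large $k$. Each of the infinitely many $T$ with $H(T)<R$ gives a mixed source with $\overline H(\varepsilon|\mathbf X)=H(T)<R$. By (b), only finitely many of these sources are served. $\square$

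### B. Particularization

*1) Variational distance and $E_\gamma$-divergence.* Here $f_k(p)=f(p)=1-p$, and (4) agrees with the largest known-source rate.

*2) Hellinger distance.* Here

$$f_k(p)=1-\sqrt{p\big(p+(1-p)/k\big)}.$$

The argument of $\overline H$ decreases from $2\Delta-\Delta^2$ for a known source to $\Delta$ for the stationary class. For example, take $\Delta=0.3$ and $p=1/2$, and let $O$ be uniform. Then $f(p)<0.293$ and $f_2(p)>0.387$. For distinct non-uniform $T_1,T_2$, the source $\frac12T_i^n+\frac12O^n$ alone has optimum rate $H(T_i)$. The two sources together require the rate $\log|\mathcal X|$.

*3) Reverse KL divergence.* Here $f_2(p)=\infty$ for $p<1$. However large the finite tolerance is, Theorem 4.2(b) allows at most one $T\ne O$ to be served.

### C. Discussion

In fixed-length source coding, the union of $k$ codebooks serves $k$ sources at the largest individual rate. The next corollary says when SRNG shares this property, and hence when the equivalence found in [1] extends to finite families.

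**Corollary 4.1.** Let $f(0)<\infty$ and $k\ge2$. The equality

$$S_f(\Delta|\mathbf X_1,\dots,\mathbf X_k)=\max_iS_f(\Delta|\mathbf X_i)$$

holds for all sources and all $0\le\Delta<f(0)$ if and only if $f$ is affine on $[0,1]$.

*Proof.* If $f$ is affine on $[0,1]$, then $f_k=f$ there, and (2) and (4) give the equality.

Conversely, $f_k(p)=f(p)$ with $0<p<1$ forces $f$ to be affine on $[0,p/s]$. Since $p/s\to1$ as $p\to1$, a non-affine $f$ has $f_k(p)>f(p)$ for some $p\in(0,1)$. Take $\Delta=f(p)$, and take $k$ mixed sources as in Theorem 4.2(b) with $H(T_i)<R$. Each has optimum rate $H(T_i)$ by (2), but together they need at least $R$. $\square$

## V. Second-Order Characterization for Memoryless Sources

From now on, $\mathcal X$ is finite and $0<R<\log|\mathcal X|$. All generators have size at most $e^{nR}$. Let $\mathcal P$ be a compact set of strictly positive, non-uniform distributions. We assume that it contains a neighborhood of some $P_0$ with $H(P_0)=R$. Set

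$$V(P):=\operatorname{Var}_P[\log P(X)],\qquad L_n(P):=\frac{\sqrt n\,(R-H(P))}{\sqrt{V(P)}},\qquad D_n(\phi_n,P):=D_f(P^n\|\phi_nP^n).$$

Thus $nR=nH(P)+\sqrt{nV(P)}\,L_n(P)$, so $L_n(P)$ is the normalized second-order rate available to $P$.

Let $g$ and $\Phi$ be the standard normal density and distribution function. Apply the two finite-blocklength lemmas of [1, Sect. III] with $\gamma=n^{-3/4}$, together with the central limit theorem. They show that if $P_n\in\mathcal P$ is known and $L_n(P_n)\to L$, the least divergence tends to $f(\Phi(L))$. This is our benchmark.

Let $N_L$ be the normal distribution with mean $L$ and variance $1$. Let $\overline N_L$ be $N_L$ conditioned on $[0,\infty)$.

**Definition 5.1.** Let $\mathcal K$ be the set of Markov kernels $K$ on $\mathbb R$ such that $K(\cdot|x)$ is supported on $[x^+,\infty)$, where $x^+=\max\{x,0\}$. Define

$$G_f(K,L):=D_f(N_L\|KN_L).$$

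The output $y$ of such a kernel obeys two constraints. The constraint $y\ge0$ expresses the limit on the size. The constraint $y\ge x$ expresses that a deterministic mapping cannot create randomness.

Data processing gives $G_f(K,L)\ge f(\Phi(L))$. Since $KN_L$ is continuous in $L$ in total variation, F2) shows that $G_f(K,\cdot)$ is lower semicontinuous.

For the converse we use the tilted distributions

$$P_{n,L}(a)\propto P_0(a)^{1+L/\sqrt{nV(P_0)}}.$$

The entropy of the distribution proportional to $P_0^\beta$ has derivative $-V(P_0)$ at $\beta=1$. Hence $L_n(P_{n,L})\to L$. Also, $P_{n,L}\in\mathcal P$ for large $n$.

**Theorem 5.1.**

(a) Let $K\in\mathcal K$. There are generators satisfying

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\,L_n(P)\in I}\big[D_n(\phi_n,P)-G_f(K,L_n(P))\big]\le0\tag{6}$$

in each of the following cases.

- $f(0)<\infty$ and $I=\mathbb R$.
- $f(t)=-\log t$, $I$ is a compact interval, and $G_f(K,\cdot)$ is finite on $I$.
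- $f(t)=-\log t$, $I=[L_1,\infty)$, $G_f(K,\cdot)$ is finite on $I$, and $K$ leaves every sufficiently large $x$ fixed.

(b) For any generators and any infinite set of blocklengths, there are a kernel $K\in\mathcal K$ and a subsequence of these blocklengths along which

$$\liminf_nD_n(\phi_n,P_{n,L})\ge G_f(K,L)\qquad\text{for every }L\in\mathbb R.$$

*Proof.* (Direct Part:) See the Appendix.

(Converse Part:) Write $V=V(P_0)$, and set

$$\zeta_n(\mathbf x):=\frac{nR+\log P_0^n(\mathbf x)}{\sqrt{nV}}.$$

Under $P_0^n$, the variable $\zeta_n$ converges in law to $N_0$, and $\mathbb Ee^{L\zeta_n}\to e^{L^2/2}$ for every $L$. Moreover,

$$P_{n,L}^n/P_0^n=e^{L\zeta_n}/\mathbb Ee^{L\zeta_n}.\tag{7}$$

For fixed $L$, these likelihood ratios are bounded in $L^2(P_0^n)$.

Consider the outputs that violate one of the two constraints:

$$B_n:=\big\{\phi_n(\mathbf x)\ \big|\ \zeta_n(\phi_n(\mathbf x))<\zeta_n(\mathbf x)^+-n^{-1/4}\big\}.$$

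Each $\mathbf y\in B_n$ has a preimage $\mathbf x$ such that

$$P_0^n(\mathbf y)\le e^{-\sqrt V\,n^{1/4}}\max\{P_0^n(\mathbf x),\,e^{-nR}\}.$$

Distinct outputs have distinct preimages, and $|B_n|\le e^{nR}$. Summing over $B_n$ gives $P_0^n(B_n)\le2e^{-\sqrt V\,n^{1/4}}$. By (7) and the Cauchy–Schwarz inequality, $P_{n,L}^n(B_n)\to0$ for every $L$.

Define $\zeta_n'$ to be $+\infty$ on $B_n$ and $\zeta_n$ elsewhere. For every $\mathbf x$,

$$\zeta_n'(\phi_n(\mathbf x))\ge\zeta_n(\mathbf x)^+-n^{-1/4}.$$

Under $P_0^n$, the pairs $(\zeta_n(X^n),\zeta_n'(\phi_n(X^n)))$ are tight in $\mathbb R\times[-\infty,\infty]$. Take a weakly convergent subsequence. Its limit has the form $N_0(dx)K'(dy|x)$, where $K'(\cdot|x)$ is supported on $[x^+,\infty]$.

By (7) and uniform integrability, the same subsequence converges under $P_{n,L}^n$ to $N_L(dx)K'(dy|x)$, for every $L$. In addition, $\zeta_n'(X^n)$ converges in law to $N_L$, because $P_{n,L}^n(B_n)\to0$. Data processing through $\zeta_n'$ and F2) give

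$$\liminf_nD_n(\phi_n,P_{n,L})\ge D_f(N_L\|K'N_L).$$

Finally, obtain $K\in\mathcal K$ by moving the mass $K'(\{\infty\}|x)$ to $x^+$. Mass at $\infty$ costs $f(0)$ per unit. By (1), moving it does not increase the divergence. $\square$

**Corollary 5.1 (Minimax regret).** Let $I$ be a closed interval with nonempty interior, and assume that it is bounded if $f(t)=-\log t$. Then

$$\lim_{n\to\infty}\ \min_{\phi_n}\ \sup_{P\in\mathcal P:\,L_n(P)\in I}\big[D_n(\phi_n,P)-f(\Phi(L_n(P)))\big]=\rho_f(I),$$

where

$$\rho_f(I):=\min_{K\in\mathcal K}\ \sup_{L\in I}\big[G_f(K,L)-f(\Phi(L))\big].\tag{8}$$

The minimum in (8) is attained. The value $\rho_f(I)$ does not depend on $\mathcal X$, $R$ or $\mathcal P$.

*Proof.* By Theorem 5.1(a), the upper limit is at most the infimum over $K$ in (8).

Apply Theorem 5.1(b) to optimum generators, along a subsequence attaining the lower limit. For the resulting $K$, the difference $G_f(K,L)-f(\Phi(L))$ is at most that lower limit at every interior point of $I$. Lower semicontinuity extends this bound to the endpoints. Hence the two limits agree, and this $K$ attains the infimum. $\square$

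## VI. The Price of Universality for Memoryless Sources

The results of this section rest on one observation. The likelihood ratio of the output to the input is a Laplace transform in $L$.

**Lemma 6.1.** Let $K\in\mathcal K$, and suppose that $KN_L$ has a density for some $L$. For almost every $y\ge0$, there is a measure $\nu_y$ on $[0,\infty)$ such that

$$r_y(L):=\int e^{-Lu}\,\nu_y(du)\tag{9}$$

is finite for all real $L$. For every $L$, the function $y\mapsto g(y-L)r_y(L)$ is a density of $KN_L$.

*Proof.* Let $(X,Y)$ be the input and output of $K$. Their joint law at parameter $L$ has density $e^{Lx-L^2/2}$ with respect to their joint law at parameter $0$. Hence $KN_0$ has a density $q_0$, and $KN_L$ has the density

$$q_0(y)\,\mathbb E_0\big[e^{LX-L^2/2}\,\big|\,Y=y\big]=g(y-L)\,\frac{q_0(y)}{g(y)}\,\mathbb E_0\big[e^{-L(Y-X)}\,\big|\,Y=y\big].$$

Since $Y\ge X$, this has the stated form. For almost every $y$, the integral (9) is finite at all integers $L$, and therefore at all real $L$. $\square$

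### A. One tolerance

Fix $0<\Delta<f(0)$, and put $L_0:=\Phi^{-1}(f^{-1}(\Delta))$. If $L_n(P_n)\to L<L_0$, even a generator that knows the source cannot meet the tolerance $\Delta$. The next theorem shows that the threshold $L_0$ is attained universally.

**Theorem 6.1.** There is one sequence of generators such that

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\,L_n(P)\ge L_0}D_n(\phi_n,P)\le\Delta.$$

*Proof.* Put $a=\Phi(L_0)$. Let $K_a$ leave every $x\ge0$ fixed, and replace every $x<0$ by a sample of $\overline N_{L_0}$.

Then $r_y(L)\ge1$ for all $L$. Since $K_aN_{L_0}=\overline N_{L_0}$, we also have $r_y(L_0)=1/a$. By (9), $r_y$ is nonincreasing. Therefore, for almost every $y\ge0$,

$$a\le\frac1{r_y(L)}\le1\quad(L\ge L_0),\qquad\qquad \frac1{r_y(L)}\le a\quad(L\le L_0).\tag{10}$$

Now $G_f(K_a,L)$ is the mean of $f(1/r_y(L))$ under $K_aN_L$. For $L\ge L_0$, it is at most $f(a)=\Delta$. Theorem 5.1(a) completes the proof. $\square$

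### B. All tolerances

The generator of Theorem 6.1 depends on $\Delta$. For strictly convex $f$, this dependence cannot be removed.

**Theorem 6.2.** Let $I$ be as in Corollary 5.1.

(a) For $K\in\mathcal K$, let $\Lambda$ be the set of $L$ such that $G_f(K,L)=f(\Phi(L))$ and $f$ is not affine on any neighborhood of $\Phi(L)$. Then $\Lambda$ has at most three points in $[1,\infty)$, and it has no accumulation point in $\mathbb R$.

(b) If $f$ is strictly convex on $(0,1)$, then $\rho_f(I)>0$.

(c) If $f$ is piecewise affine on $[0,1]$, with at most one corner in $(0,1)$, then $\rho_f(\mathbb R)=0$.

*Proof.* (a) We first show that $L\in\Lambda$ implies $KN_L=\overline N_L$. Write $Q=KN_L$ and $p=\Phi(L)$. Let $t$ be the density, with respect to $Q$, of the part of $N_L$ that is absolutely continuous with respect to $Q$. Then $\mathbb E_Qt\le p$, and

$$f(p)=\mathbb E_Qf(t)\ge f(\mathbb E_Qt)\ge f(p).$$

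If $\mathbb E_Qt<p$, the convex nonincreasing function $f$ would be constant on $[\mathbb E_Qt,\infty)$. Hence $\mathbb E_Qt=p$. If $t$ were not constant, equality in Jensen's inequality would make $f$ affine near $p$. Hence $t=p$ almost surely. Thus $pQ$ is dominated by the restriction of $N_L$ to $[0,\infty)$, and the two have the same mass. This proves $Q=\overline N_L$.

By Lemma 6.1, for any nonempty countable subset of $\Lambda$, there is a single $y$ such that $r:=r_y$ agrees with $1/\Phi$ on that subset. We now count the solutions of $r=1/\Phi$ in $[1,\infty)$.

If $r$ is constant, there is at most one solution. Otherwise,

$$-r'(L)=\int ue^{-Lu}\,\nu_y(du)$$

is positive, and it is log-convex by Hölder's inequality. On the other hand, $-(1/\Phi)'=g/\Phi^2$. With $\lambda:=g(L)/\Phi(L)$,

$$\frac{d^2}{dL^2}\log\frac{g(L)}{\Phi(L)^2}=-1+2\lambda(L+\lambda).$$

For $L\ge1$, we have $\lambda\le L\lambda\le g(1)/\Phi(1)<0.29$, so this second derivative is negative. Consequently, $\log(-r')-\log(g/\Phi^2)$ is strictly convex on $[1,\infty)$ and has at most two zeros there. By Rolle's theorem, $r-1/\Phi$ has at most three zeros in $[1,\infty)$.

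Both $r$ and $1/\Phi$ are real analytic on $\mathbb R$. An accumulation point of $\Lambda$ would make them identical, which contradicts this count.

(b) If $\rho_f(I)=0$, a minimizer in (8) would have $I\subseteq\Lambda$, contrary to (a).

(c) Let $a$ be the corner, or any point of $(0,1)$ if there is none, and use $K_a$. By (10), for each $L$ all values of $1/r_y(L)$ lie in one interval on which $f$ is affine. Their mean under $K_aN_L$ is $\Phi(L)$. Hence $G_f(K_a,L)=f(\Phi(L))$ for every $L$. $\square$

An explicit kernel shows that the price in (b) is moderate.

**Theorem 6.3.** For the reverse KL divergence and every compact interval $I$ with nonempty interior,

$$0<\rho_f(I)\le\log(1+\pi/8),$$

which is less than half a bit. For the Hellinger distance,

$$0<\rho_f(\mathbb R)\le1-(1+\pi/8)^{-1/2}<0.153.$$

*Proof.* Positivity follows from Theorem 6.2(b). For the upper bounds, define

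$$K((y,\infty)|x)=e^{-y(y-x)},\qquad y\ge x^+.$$

This is the classical law of the maximum of a Brownian bridge from $0$ to $x$ over a time interval of length $2$. Its density is $(2y-x)e^{-y(y-x)}$. Substituting $u=y-x$, we obtain

$$r_y(L)=\int_0^\infty(y+u)e^{-Lu-u^2/2}\,du=1+(y-L)\frac{\Phi(-L)}{g(L)}.$$

The density of $Q=KN_L$ with respect to $\overline N_L$ is $w(y)=\Phi(L)r_y(L)$, which is affine in $y$. The distribution $\overline N_L$ has mean $L+\lambda>0$ and variance $1-\lambda(L+\lambda)\le1$. Therefore,

$$\mathbb E_Qw=1+\operatorname{Var}_{\overline N_L}(w)\le1+\Big(\frac{\Phi(L)\Phi(-L)}{g(L)}\Big)^2.$$

Comparing the planar Gaussian measure of a centered square with that of its inscribed disc gives $4\Phi(L)\Phi(-L)\le e^{-L^2/2}$. Hence $\mathbb E_Qw\le1+\pi/8$.

The difference $G_f(K,L)-f(\Phi(L))$ equals $\mathbb E_Q\log w$ for the reverse KL divergence. It equals $\sqrt{\Phi(L)}\,(1-\mathbb E_Qw^{-1/2})$ for the Hellinger distance. Jensen's inequality gives both bounds. $\square$

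## VII. Concluding Remarks

We have studied SRNG when the generator does not know the source. For $f(0)<\infty$, the worst-case first-order price is described by $f_k$ for $k$ general sources, and by the chord of $f$ for stationary sources on a finite alphabet. The price arises because an improbable sequence may carry no information about where its probability should be placed.

For the memoryless classes of Section V, the type supplies that information up to a Gaussian error. This is enough for any one tolerance. When $f$ is strictly convex, it is not enough for all tolerances, because $1/\Phi$ is not a Laplace transform of the form (9).

Two questions remain. We have characterized $\rho_f$ by the variational problem (8), but have not evaluated it in the strictly convex cases, and we do not claim that the upper bounds in Theorem 6.3 are tight. We have also not classified all piecewise affine $f$ with two or more corners for which $\rho_f(\mathbb R)=0$.

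## Appendix: Proof of Theorem 5.1(a)

The generator moves the type of its input in the direction of exponential tilting, by an amount drawn from $K$. It adds a small dither and then removes the randomness by distributing each type class evenly over smaller ones.

By a diagonal argument, it suffices to prove (6) with a fixed multiple of $\epsilon$ on the right-hand side, for every $\epsilon>0$. The positive constants $c,C$ below do not depend on $n$.

### Step 1: Reduction

Suppose first that $f(0)<\infty$. For $b>0$, let $\chi(x):=\min\{1,(x/b-1)^+\}$. Let $K'$ leave $x$ fixed with probability $\chi(x)$, and otherwise apply $K$. Then $K'\in\mathcal K$. Since $\chi$ is $1/b$-Lipschitz,

$$\big\|K'N_L-(1-\chi(L))KN_L-\chi(L)N_L\big\|_1\le2/b.$$

By convexity and F3), $G_f(K',L)\le G_f(K,L)+\epsilon$ for all $L$ when $b$ is large. Next, choose $L_1$ with $f(\Phi(L_1))\ge f(0)-\epsilon$. If $L_n(P)<L_1$, every generator satisfies $D_n(\phi_n,P)\le G_f(K,L_n(P))+\epsilon$.

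In all cases, we may therefore assume that $I=[L_1,L_2]$ with $L_1$ finite and $L_2\le\infty$. If $L_2=\infty$, we may also assume that $K$ leaves every $x\ge B$ fixed, for some $B>0$. In that case we include $\infty$ in $I$, so that $I$ is compact, and set $G_f(K,\infty)=0$.

Represent the output of $K$ as $x^++h(x,\xi)$, where $\xi$ is uniform on $[0,1]$ and $h\ge0$ is measurable. If $L_2=\infty$, take $h=0$ for $x\ge B$. The displacement is

$$u_h(x,\xi):=x^-+h(x,\xi),\qquad x^-:=\max\{-x,0\},\qquad u_h(\infty,\xi):=0.$$

Let $\mu:=(N_{L_1}+N_{L_2})\otimes\mathrm{Leb}$, omitting $N_{L_2}$ if $L_2=\infty$. For all finite $L\in I$,

$$N_L\otimes\mathrm{Leb}\le C\mu.\tag{A.1}$$

This holds everywhere if $L_2<\infty$, and on $\{x\le B+1\}$ otherwise.

For $f=-\log$, finiteness of $G_f(K,L)$ implies that $KN_L$ has a finite second moment. To see this, apply the Donsker–Varadhan inequality to the function $(y-L)^2/4$. Hence $h\in L^2(\mu)$ in this case.

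### Step 2: A Gaussian model

Let $d=|\mathcal X|-1$. Identify $E:=\{z\in\mathbb R^{\mathcal X}\mid\sum_az(a)=0\}$ with $\mathbb R^d$ by dropping one coordinate. Choose $\kappa>0$ such that $P(a)\ge2\kappa$ on $\mathcal P$ and $R+\kappa<\log|\mathcal X|$. On the compact set

$$\mathcal T:=\{T\mid\min_aT(a)\ge\kappa,\ H(T)\le R+\kappa\},$$

the variance $V$ is bounded away from zero. For $T\in\mathcal T$, define

$$\ell_T(z):=\frac{\sum_az(a)\log T(a)}{\sqrt{V(T)}},\qquad v_T(a):=\frac{T(a)\,(\log T(a)+H(T))}{\sqrt{V(T)}}.$$

Then $v_T\in E$ and $\ell_T(v_T)=1$. Uniformly on $\mathcal T$, for small $z\in E$,

$$H(T+z)=H(T)-\sqrt{V(T)}\,\ell_T(z)+O(|z|^2).\tag{A.2}$$

For $P\in\mathcal T$, let $Z$ have the centered Gaussian law $\mathcal N_P$ on $E$ with covariance $\operatorname{diag}(P)-PP^{\mathsf T}$. The variable $\ell_P(Z)$ is standard normal, and its covariance with $Z$ is $v_P$. Hence $Z^\perp:=Z-\ell_P(Z)v_P$ is independent of $X:=L+\ell_P(Z)$. With $\xi$ independent of $Z$, define

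$$A(h,P,L):=Z+u_h(X,\xi)v_P.$$

For finite $L$, this equals $Z^\perp+(Y-L)v_P$, where $Y$ has law $KN_L$ and is independent of $Z^\perp$. For $L=\infty$, it equals $Z$. In both cases,

$$D_f\big(\mathcal N_P\,\|\,\operatorname{Law}A(h,P,L)\big)=G_f(K,L).\tag{A.3}$$

Let $W$ be an independent random vector in $E$ with a Lipschitz density. Choose its support to be a ball so small that $|\ell_T(W)|\le1/2$ for all $T\in\mathcal T$. For $\delta>0$, put

$$\Gamma_\delta(h,P,L):=D_f\big(\mathcal N_P\,\|\,\operatorname{Law}(A(h,P,L)+\delta v_P+\delta W)\big).$$

We use two convergence facts.

**(i)** Suppose that $A_m$ converges in law to $A$, and that $W$ is independent of these vectors. The densities of $A_m+\delta W$ are uniformly bounded and uniformly Lipschitz. They converge pointwise to the density of $A+\delta W$. Hence they converge locally uniformly, and in $L^1$ by Scheffé's lemma.

**(ii)** Suppose that probability densities $p_m,q_m$ converge in $L^1$ to $p,q$, with $p>0$. If $f(0)<\infty$, then $D_f(p_m\|q_m)\to D_f(p\|q)$ by F3). The same conclusion holds for $f=-\log$ under three further conditions:

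- $q_m\le C$;
- $p_m(z)\ge e^{-C(1+|z|^2)}$ wherever $q_m(z)>0$;
- $|z|^2$ is uniformly integrable under the $q_m$.

Indeed, these conditions give

$$0\le q_m\log(q_m/p_m)-q_m+p_m\le C'(1+|z|^2)q_m+p_m.$$

The right-hand side converges in $L^1$, so the generalized dominated convergence theorem applies.

### Step 3: Choice of the dither and a continuous kernel

Shifting $A(h,P,L)$ by a fixed vector $w$ has the same effect on (A.3) as shifting $\mathcal N_P$ by $-w$. For $|w|\le C\delta$, this effect tends to zero with $\delta$, uniformly on $\mathcal T\times I$. When $f(0)<\infty$, this follows from F3). When $f=-\log$, the change is $O(\delta)(1+\mathbb E|A(h,P,L)|)$, and the expectation is bounded by (A.1).

By convexity, we may therefore fix $\delta>0$ such that $\Gamma_\delta(h,P,L)\le G_f(K,L)+\epsilon$ on $\mathcal T\times I$.

Choose continuous, compactly supported functions $h_m\ge0$ converging to $h$ in $\mu$-measure. If $f=-\log$, choose them to converge in $L^2(\mu)$. If $L_2=\infty$, choose their supports in $\{x\le B+1\}$.

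Let $(P_m,L_m)\to(P,L)$ in $\mathcal T\times I$. Then $A(h,P_m,L_m)$ converges in law to $A(h,P,L)$. For finite $L$, this follows from the representation through $Z^\perp$ and $Y$, since $KN_{L_m}\to KN_L$ in total variation. For $L=\infty$, the displacement vanishes with probability tending to one.

By (A.1), the vectors $A(h_m,P_m,L_m)$ have the same limit. For $f=-\log$, both sequences have uniformly integrable squared norms. Facts (i) and (ii) show that the two corresponding values of $\Gamma_\delta$ have the same limit. By compactness,

$$\sup_{\mathcal T\times I}|\Gamma_\delta(h_m,P,L)-\Gamma_\delta(h,P,L)|\to0.$$

Thus there is a continuous, compactly supported $h'\ge0$ such that

$$\Gamma_\delta(h',P,L)\le G_f(K,L)+2\epsilon\qquad\text{on }\mathcal T\times I.\tag{A.4}$$

### Step 4: Construction of the generator

Call a type $T$ *good* if $T\in\mathcal T$ and $L_n(T)\ge-n^{-0}n^{1/10}$, that is, $L_n(T)\ge -n^{1/10}$. For good $T$, form

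$$T+n^{-1/2}\big[(u_{h'}(L_n(T),\xi)+\delta)v_T+\delta W\big].$$

Round its first $d$ coordinates down to multiples of $1/n$, and adjust the last so that the sum is one. For large $n$, the result is a type $U$. Write $J(U|T)$ for its distribution.

The total displacement is $O(n^{-2/5})$. Moreover,

$$H(T)-\sqrt{V(T)/n}\;L_n(T)^-=\min\{H(T),R\}.$$

Using (A.2), $h'\ge0$ and $|\ell_T(W)|\le1/2$, we obtain, for large $n$,

$$H(U)\le\min\{H(T),R\}-\frac\delta2\sqrt{\frac{V(T)}n}+O(n^{-4/5})\le\min\{H(T),R\}-\frac c{\sqrt n}.\tag{A.5}$$

Let $\mathcal C_T$ denote the type class of $T$. For each good $T$, each $U$, and each $\mathbf y\in\mathcal C_U$, map exactly

$$\big\lfloor|\mathcal C_T|\,J(U|T)/|\mathcal C_U|\big\rfloor$$

elements of $\mathcal C_T$ to $\mathbf y$. Map all remaining sequences to one constant sequence $\mathbf x_0$. This defines a deterministic generator $\phi_n$ that does not depend on the source.

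There are at most $(n+1)^{d+1}$ types, and

$$(n+1)^{-d-1}e^{nH(T)}\le|\mathcal C_T|\le e^{nH(T)}.$$

By (A.5), for large $n$,

$$|\phi_n|\le1+(n+1)^{d+1}e^{nR-c\sqrt n}\le e^{nR}.$$

Also by (A.5), the fraction of a good type class left over by the rounding is at most

$$\sum_{U:\,J(U|T)>0}\frac{|\mathcal C_U|}{|\mathcal C_T|}\le(n+1)^{2d+2}e^{-c\sqrt n}.\tag{A.6}$$

The type class of $\mathbf x_0$ is a singleton, so both $P^n$ and $\phi_nP^n$ are uniform on every type class. Hence $D_n(\phi_n,P)$ equals the divergence between the laws of the input type and the output type.

### Step 5: Evaluation

Take any $P_n\in\mathcal P$ with $L_n(P_n)\in I$. Pass to a subsequence such that $P_n\to P$ and $L_n(P_n)\to L\in I$. Since $H(P_n)\le R+O(n^{-1/2})$, we have $P\in\mathcal T$.

Let $T$ be the input type, and put $Z_n:=\sqrt n(T-P_n)$. For large $n$, the bound $\max_a|Z_n(a)|\le n^{1/11}$ implies that $T$ is good. By Hoeffding's inequality and (A.6), the probability of being mapped to $\mathbf x_0$ is at most $e^{-n^{1/6}}$ for large $n$.

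By the central limit theorem and (A.2), the pair $(Z_n,L_n(T))$ converges in law to $(Z,L+\ell_P(Z))$. The function $u_{h'}$ is continuous, including at $x=\infty$. Define

$$A_n:=Z_n+(u_{h'}(L_n(T),\xi)+\delta)v_T$$

for good $T$, and $A_n:=0$ otherwise. Then $A_n$ converges in law to $A(h',P,L)+\delta v_P$. For good $T$, we have $L_n(T)^-\le C(1+|Z_n|)$. Hence the fourth moments of $A_n$ are bounded.

Represent a distribution on types by a density on $E$, spreading the mass of each type $\tau$ uniformly over the cell

$$\sqrt n(\tau-P_n)+[0,n^{-1/2})^d.$$

This preserves $D_f$. Let $p_n$ and $q_n$ represent the input type and the output type.

By Stirling's formula, $p_n$ converges pointwise, and hence in $L^1$, to the density of $\mathcal N_P$. The same formula gives, for every type $\tau$,

$$P_n^n(\mathcal C_\tau)\ge cn^{-d/2}e^{-nD(\tau\|P_n)},$$

where $D$ is the KL divergence. Since $D(\tau\|P_n)\le C|\tau-P_n|^2$, we have $p_n(z)\ge e^{-C(1+|z|^2)}$ on every cell.

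The density $q_n$ is the cell average of the density of $A_n+\delta W$, up to a signed measure of total variation $O(e^{-n^{1/6}})$. This error changes the density by $O(n^{d/2}e^{-n^{1/6}})$ and its fourth moment by $O(n^2e^{-n^{1/6}})$. By (i), the $q_n$ are therefore uniformly bounded and converge in $L^1$ to the density of $A(h',P,L)+\delta v_P+\delta W$. Their fourth moments are bounded as well.

Fact (ii), the bound (A.4), and the lower semicontinuity of $G_f(K,\cdot)$ now give

$$\lim_nD_n(\phi_n,P_n)=\Gamma_\delta(h',P,L)\le G_f(K,L)+2\epsilon\le\liminf_nG_f(K,L_n(P_n))+2\epsilon.$$

The sequence $P_n$ was arbitrary, and the argument applies along any infinite set of blocklengths. This proves (6). $\square$
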